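\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Part}[1]{\par\smallskip\noindent\textup{\textbf{Part #1.}}\ }

\title{The Oracle Property of the Adaptive LASSO-Penalized BIC\\
with Overlapping Clusters and Weak Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive LASSO-penalized BIC (ALPBIC) is a criterion for choosing a mixture model in high dimensions. We study its global maximizer for mixtures of factor analyzers with sparse means, overlapping clusters, an unknown number of components and an unknown common covariance matrix. Suppose there are $n$ observations, $p$ variables and factors of strength $h\gg\sqrt n\log p$. We prove that the oracle property holds if and only if $h^2\gg p/\sqrt n$, when the factors affect the relevant variables and can be estimated. For weaker factors we find the bias, and show that the criterion can select too many components. We then correct the criterion by splitting the variables. The corrected version has the oracle property whenever $\log p=o(n)$ and $h\gg1+\sqrt{p/n}$.
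\end{abstract}

\section{Introduction}
In model-based clustering, each cluster is identified with a component of a finite mixture. With many variables the covariance matrices need a parsimonious form, and mixtures of factor analyzers provide one. We work with the model of McNicholas and Murphy (2008) in which the components share a $p\times q$ loading matrix $\Lambda$ and a matrix $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)$. For observations $x_1,\dots,x_n$, its likelihood is
\[
\mathcal L(\vartheta)=\prod_{i=1}^n\sum_{g=1}^G\pi_g\,\phi(x_i\mid\mu_g,\Lambda\Lambda'+\Psi),
\]
where $\phi$ is the Gaussian density and $\vartheta$ collects the parameters.

For fixed $p$, consistency of BIC-type estimates of $G$ is due to Keribin (2000) and Gassiat and van Handel (2013). For large $p$, Pan and Shen (2007) penalized the component means, and Bhattacharya and McNicholas (2014) derived the ALPBIC from the adaptive LASSO of Zou (2006). The main theorem of Bhattacharya and McNicholas, patterned on Khalili and Chen (2007), asserts consistency, sparsity and asymptotic normality when $p=O(n^\kappa)$. It concerns some local maximizer, it assumes conditions on the information matrix, and it needs $G$ to be known or estimated by other means.

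Later work treats neighbouring problems. Khalili et al.\ (2026) recover the sparsity pattern of an overspecified mixture of regressions. Their dimension is fixed, and their identifiability condition excludes Gaussian components with both intercept and variance unknown. Pham et al.\ (2026) give convergence rates for $\ell_1$-penalized Gaussian mixtures in high dimensions with known covariance. Tang et al.\ (2024) allow an unknown factor structure and bound the error of a spectral clustering method when $n\gtrsim p\log^3n$. These results do not give selection of $G$ and efficient estimation when the clusters overlap and the unknown covariance parameters far outnumber the observations.

We obtain both for every global maximizer of the ALPBIC, and find the factor strength at which efficiency is lost. The cause of the loss is error in the estimated factors. Its effect on two-step linear regression has been studied by Bai and Ng (2023) and Jiang et al.\ (2025), and maximum likelihood for strong factors by Bai and Li (2012). Here the factors may be weak, and they are fitted jointly with a mixture that may be overfitted. We also remove the loss by splitting the variables. The idea of splitting a cross-section to deal with errors in estimated factors appears in Anatolyev and Mikusheva (2022), in a related time-splitting form, and in Jiang et al.\ (2025).

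\section{Methodology}
We take $q\ge1$ as given. Let $G$ range over a fixed finite set $\mathcal G$ and $\pi$ over the simplex. Let $|\mu_{gj}|\le K$ and $K^{-1}\le\psi_j\le K$ for a constant $K$, and leave $\Lambda$ unrestricted. The criterion is
\begin{equation}\label{crit}
\begin{split}
\text{ALPBIC}(\vartheta)&=2\log\mathcal L(\vartheta)-\tilde\rho\log n-\pen,\\
\pen&=\frac{2n\lambda_n}{G}\sum_{g,j:\,\mu_{gj}\ne0}w_j\Big[|\mu_{gj}|+\frac{v_j}{|\mu_{gj}|}-\operatorname{sign}(\mu_{gj})\Big].
\end{split}
\end{equation}
Up to a constant, the parameter count $\tilde\rho$ is $G$ plus the number of non-zero $\mu_{gj}$. The number $v_j>0$ stands for a diagonal entry of the inverse unit information. It is a plug-in value that is held fixed during the maximization. Any choice with $v_j=O_P(1)$, such as the sample variance, is allowed.

The original weights use the unpenalized maximum likelihood estimate, whose consistency cannot be presumed when $p\gg n$. We use marginal statistics instead. With $\hat\varphi_j$ the empirical characteristic function of variable $j$, and any $\gamma>0$, put
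\[
\nu_j=\int_0^1|\hat\varphi_j(2t)-\hat\varphi_j(t)^4|\,dt,\qquad
w_j=\big\{\nu_j-(n^{-1}\log p)^{1/4}\big\}_+^{-\gamma}.
\]
An infinite weight forces $\mu_{gj}=0$ for all $g$. The criterion is upper semicontinuous and tends to $-\infty$ as $\|\Lambda\|\to\infty$, so it has a global maximizer.

The \emph{split ALPBIC} is defined as follows. Assign the variables with infinite weight independently and uniformly to three groups. Fit a zero-mean $q$-factor model to group $k$ by maximum likelihood, with the same bounds on $\psi_j$, choosing the estimate as a function of the sample second moments. Let $M_k$ be an $n\times q$ matrix with $M_k'M_k=nI$ whose columns span the fitted factor scores. Put $C_{kl}=M_k'M_l/n$, and let $\hat V$ be the positive semidefinite matrix nearest in Frobenius norm to
\[
(C_{12}C_{32}^{-1}C_{31})^{-1}-I.
\]
This is a matrix form of the classical three-indicator formula of factor analysis. Now keep only the set $\hat S$ of variables with finite weight. With $m_i'$ the rows of $M_1$, replace $\mathcal L$ in \eqref{crit} by
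\[
\prod_{i=1}^n\sum_{g=1}^G\pi_g\,\phi\big(x_{i\hat S}\mid\mu_{g\hat S}+\Lambda_{\hat S}m_i,\ \Psi_{\hat S}+\Lambda_{\hat S}\hat V\Lambda_{\hat S}'\big),
\]
and restrict the rows of $\Lambda_{\hat S}$ to norm at most $2K$.

\section{Asymptotic Properties}
A subscript $0$ marks true values. The observations are independent. Each has a label $g_i$ and an independent factor $u_i\sim\mathcal N(0,I_q)$, given which $x_i\sim\mathcal N(\mu_{0g_i}+\Lambda_0u_i,\Psi_0)$. Let $S$ be the set of \emph{relevant} variables, those with some $\mu_{0gj}\ne0$, and let $s=|S|\ge1$. Write $\Lambda_j'$ for row $j$ of $\Lambda$. Our conditions are these.
\begin{enumerate}
\item[(i)] $G_0\in\mathcal G$, $q$, $S$, $\pi_0$ and the parameters of the variables in $S$ do not depend on $n$. The $\pi_{0g}$ are positive and the $\mu_{0g}$ distinct. Also $|\mu_{0gj}|<K$, $2/K\le\psi_{0j}\le K/2$ and $|\Lambda_{0j}|\le K$.
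\item[(ii)] The eigenvalues of $H=\sum_{j\notin S}\Lambda_{0j}\Lambda_{0j}'/\psi_{0j}$ lie in $[h/K,Kh]$, where
\[
h\to\infty\qquad\text{and}\qquad\tau_n:=\frac{p}{nh^2}\to0 .
\]
\item[(iii)] $\log p=o(n)$.
\item[(iv)] $\lambda_n>0$ and $n\lambda_n=o(\log n)$.
\item[(v)] $\sqrt n\log p=o(h)$ and $\tau_n\log p\to0$.
\end{enumerate}

Our oracle knows $G_0$ and which means are zero. It also observes $\xi_i=x_{iS}-\Lambda_{0S}u_i$, from which the factors have been removed. The density of $\xi_i$ is $f_*=\sum_g\pi_{0g}\phi_g$, where $\phi_g=\phi(\cdot\mid\mu_{0gS},\Psi_{0S})$. Let $\alpha$ collect the free mixing proportions, the truly non-zero means and the $\psi_j$, $j\in S$. Let $\dot\ell$ and $\mathcal I$ be the oracle's score and information for $\alpha$. Define
\[
\Gamma_n=\frac pn\Lambda_{0S}H^{-2}\Lambda_{0S}',\qquad
\sigma_n=\frac{\tr(\Gamma_n\nabla^2f_*)}{2f_*},\qquad
b_n=\mathcal I^{-1}\E\{\dot\ell(\xi)\sigma_n(\xi)\}.
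\]
When $\hat G=G_0$, we label the fitted components so as to match the true means best. Let $\mathcal C_n$ be the event that $\hat G=G_0$ and that $\hat\mu_{gj}=0$ exactly when $\mu_{0gj}=0$. The \emph{oracle property} means that
\[
\Pr(\mathcal C_n)\to1\qquad\text{and}\qquad\sqrt n(\hat\alpha-\alpha_0)\overset d\longrightarrow\mathcal N(0,\mathcal I^{-1}).
\]

\begin{theorem}\label{main}
Under (i)--(v), every global maximizer of the ALPBIC has the following properties.

\Part{a} $\Pr(\hat G\ge G_0)\to1$. On the event $\hat G=G_0$, we have $|\hat\pi-\pi_0|+\max_g|\hat\mu_g-\mu_{0g}|=O_P(n^{-1/2}+\tau_n)$ and, for a random orthogonal matrix $Q_*$,
\[
\max_{j\le p}\big(|\hat\Lambda_j-Q_*\Lambda_{0j}|+|\hat\psi_j-\psi_{0j}|\big)=O_P\big(\sqrt{n^{-1}\log p}+\tau_n\big).
\]

\Part{b} If $n\tau_n^2=o(\log n)$, then $\Pr(\mathcal C_n)\to1$.

\Part{c} On $\mathcal C_n$,
\[
\hat\alpha-\alpha_0=\frac1n\sum_{i=1}^n\mathcal I^{-1}\dot\ell(\xi_i)+b_n+o_P(n^{-1/2}+\tau_n).
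\]
The oracle property holds if $\sqrt n\,\tau_n\to0$. When $\Lambda_{0S}\ne0$, we have $|b_n|\asymp\tau_n$, and this condition is also necessary.

\Part{d} Suppose that $n\tau_n^2/\log n\to\infty$, $\lambda_n=o(\tau_n^3)$, $G_0+1\in\mathcal G$, and more than $q$ rows of $\Lambda_{0S}$ are non-zero. Then $\Pr(\hat G>G_0)\to1$.
\end{theorem}

\begin{theorem}\label{split}
Under (i)--(iv) alone, every global maximizer of the split ALPBIC has the oracle property.
\end{theorem}

Known $G$ is the case $\mathcal G=\{G_0\}$. Part~a uses the maximum norm because each of the $p$ variances carries its own sampling error. For strong factors, $h\asymp p$, Theorem~\ref{main} gives the oracle property whenever $p\gg\sqrt n\log n$ and $\log p=o(n)$. Theorem~\ref{split} then needs only $p\to\infty$ and $\log p=o(n)$.

Theorem~\ref{main} covers every tuning sequence allowed by Bhattacharya and McNicholas (2014), who require $\lambda_n=o(n^{-\kappa-1/2}\sqrt{\log n})$. Indeed, (v) forces $\kappa>1/2$, which gives (iv). The growth condition of Part~d forces $\kappa>3/2$, which gives $\lambda_n=o(\tau_n^3)$. Thus no such tuning rescues the global maximizer when $\sqrt n\,\tau_n\not\to0$ and $\Lambda_{0S}\neq0$.

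\section{Illustration}
Take $q=1$, $H=h$, and two equally likely clusters that differ in two variables. Let these variables have means $\pm(a,a)/\sqrt2$ with $a>0$, unit loadings and unit noise variances.

The bias then reaches the cluster means. Let $y=(\xi_1+\xi_2)/\sqrt2$, where the subscripts denote coordinates. The scores for $a$ and for the noise variance of $y$ are
\[
S_a=y\tanh(ay)-a,\qquad S_1=\tfrac12(y^2-1-a^2)-aS_a .
\]
The variance score $S_2$ of $(\xi_1-\xi_2)/\sqrt2$ is independent of these and has variance $1/2$. We have $\sigma_n=2\tau_nS_1$. By symmetry, its projection on the oracle's scores lies in the span of $S_a$ and $S_1+S_2$. Since $\E y^2S_a=2a$, the normal equations show that the bias of $a$ is $\tau_na(1-\E S_a^2)$ divided by the Gram determinant of these two functions. This is positive, because $\E S_a^2$ is less than the value $1$ attained with observed labels. So the separation is overestimated.

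Now let $p=n^2$, $h=n^\beta$ with $1/2<\beta\le2$, $\lambda_n=n^{-3}$ and $\mathcal G=\{1,2,3\}$. The theorems give the following limits.
\begin{center}
\begin{tabular}{lll}
\hline
& ALPBIC & Split ALPBIC\\\hline
$\beta>3/4$ & oracle property & oracle property\\
$\beta=3/4$ & correct model, biased normal limit & oracle property\\
$\beta<3/4$ & three components selected & oracle property\\\hline
\end{tabular}
\end{center}

\section{Summary}
The ALPBIC can select the number of components and the zero means together, and estimate the clusters as well as if the factors had been removed. Under (v), the threshold for this is $h^2\gg p/\sqrt n$. The threshold belongs to the criterion, since the split version succeeds below it.

The setting is more specific than that of Bhattacharya and McNicholas (2014). It has a common covariance matrix, a fixed number of relevant variables, and thresholded weights that screen out the other variables. We have not treated component-specific covariances, the unsplit criterion without (v), or the computation of a global maximizer.

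\appendix
\section{Reduction to a Likelihood of Fixed Dimension}
Below, $c$ and $C$ are positive constants that may change, $\|\cdot\|$ is the operator norm, and ``w.h.p.'' means with probability tending to one. Let $U$ be the matrix with rows $u_i'$, and put $B_0=\Lambda_{0S}$. For $\zeta=(G,\pi,\mu,B,\Omega)$ and $x\in\mathbb R^s$, write
\[
f_\zeta(x\mid u)=\sum_g\pi_g\phi(x\mid\mu_g+Bu,\Omega).
\]

\begin{proposition}
Consider the ALPBIC under (i)--(v) with $T_n=(p/n)H^{-2}$, or the split ALPBIC under (i)--(iv) with $T_n=0$. Put $a_n=n^{-1/2}+\|T_n\|$. On an enlarged probability space there are i.i.d.\ $z_i\sim\mathcal N(0,I_q)$ independent of $(x_{iS},u_i)_{i\le n}$, random $q\times q$ matrices $A$ and $V\succeq0$, and a random matrix $\Delta$ with rows $\Delta_i'$, such that
\begin{equation}\label{red}
\|A\|+\|V\|=o_P(1),\quad A'A+(A'A)^2-V=T_n+o_P(a_n),\quad\|\Delta\|=o_P(\sqrt n\,a_n).
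\end{equation}
Moreover, w.h.p.\ $(\hat G,\hat\pi,\hat\mu_S,\hat\Psi_S)$ together with some $\hat B$ maximizes
\begin{equation}\label{redcrit}
2\sum_i\log f_\zeta(x_{iS}\mid u_i+A'z_i+\Delta_i)-\tilde\rho\log n-\pen,\qquad\Omega=\Psi_S+BVB',
\end{equation}
where $B$ ranges over a uniformly bounded set containing a fixed neighbourhood of $B_0$.
\end{proposition}

The rest of this appendix proves the proposition.

\subsection{The weights}
The mean of $\nu_j$ is within $5/\sqrt n$ of its population version, and changing one observation changes $\nu_j$ by at most $10/n$. By the bounded differences inequality, all $\nu_j$ are simultaneously within $O_P(\sqrt{n^{-1}\log p})$ of their population versions. These vanish for $j\notin S$.

Conversely, if the population version vanishes, the cumulants of $\mu_{0g_1j}$ satisfy $2^k\kappa_k=4\kappa_k$. This bounded variable is then centred normal, hence zero, and so $j\notin S$. Thus $\hat S=S$ w.h.p., and $w_j=O_P(1)$ for $j\in S$. On the event $\hat S=S$,
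\begin{equation}\label{penlow}
\pen\ge-O_P(n\lambda_n)\quad\text{uniformly in }\vartheta.
\end{equation}

\subsection{Consistency of the fitted factors}
Rescale the $\bar p=p-s$ irrelevant variables so that $\psi_{0j}=1$. The interval allowed for $\psi_j$ then contains $[1/2,2]$ and lies in $[K^{-2},K^2]$. Let $[t]_j$ be its nearest point to $t$, and let $\Phi_j(t)$ be the minimum of $n\log\psi+t/\psi$ over it. Then $\Phi_j'(t)=1/[t/n]_j\in[c,C]$.

The irrelevant data form an $n\times\bar p$ matrix $Y$ with columns $y_j=\bar y_j+e_j$. Here $\bar y_j=U\Lambda_{0j}$, and the $e_j$ are the columns of a standard Gaussian matrix $E$. Expectations in this appendix are conditional on $U$, on the event that the eigenvalues of $U'U/n$ lie in $[1/2,2]$. The standard bound $\E\|EE'-\bar pI\|\le C(\sqrt{np}+n)$ (Vershynin, 2018, Section 4.7) gives
\begin{equation}\label{gram}
YY'=UHU'+\bar pI+W,\qquad\|W\|=O_P(n\sqrt h+\sqrt{np})=o_P(nh).
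\end{equation}

Let $\hat\E$ denote posterior expectation of the latent variables $(\tilde g_i,\tilde u_i)$ under the fitted model. Let $F$ have rows $\hat\E\tilde u_i'$, and put $R=F/\sqrt n$. The penalties do not involve $(\Lambda,\Psi)$, so these maximize the likelihood given the other estimates. Giving the factors a covariance matrix $\Sigma$ amounts to replacing $\Lambda$ by $\Lambda\Sigma^{1/2}$, as in the parameter expansion of Liu et al.\ (1998). The score for $\Sigma$ therefore vanishes at $I$, which says that $\sum_i\hat\E\tilde u_i\tilde u_i'=nI$. In particular $\|R\|\le1$.

The equation for $\Lambda_j$ now reads $\hat\Lambda_j=n^{-1}\sum_i\hat\E(x_{ij}-\hat\mu_{\tilde g_ij})\tilde u_i$. By Cauchy--Schwarz, $\|\hat\Lambda_S\|\le C$ w.h.p. For $j\notin S$ we get $\sum_i\hat\E(x_{ij}-\hat\Lambda_j'\tilde u_i)^2=|y_j|^2-|R'y_j|^2$, and
\begin{equation}\label{stat}
\hat\Lambda_j=R'y_j/\sqrt n,\qquad\hat\psi_j=\big[(|y_j|^2-|R'y_j|^2)/n\big]_j .
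\end{equation}

Let $P_U$ project onto the range of $U$. For an orthogonal projection $P$ of rank $q$, put $P^\perp=I-P$ and $\theta(P)=\|P-P_U\|$. Let $\hat P$ be such a projection whose range contains that of $R$.

\begin{lemma}\label{cons}
Under (i)--(iv), $\theta(\hat P)+\|\hat P-RR'\|=o_P(1)$.
\end{lemma}
\begin{proof}
We omit the constant $np\log2\pi$. The log-likelihood equals the posterior mean of the log-density given the latent variables, minus a Kullback--Leibler divergence. Hence
\[
-2\log\mathcal L(\hat\vartheta)\ge\sum_{j\notin S}\Phi_j(|y_j|^2-|R'y_j|^2)-Cn .
\]
Compare with the point that has zero means, $\Lambda_S=0$, $\Psi_S=I$ and, for $j\notin S$, $\Lambda_j=(U'U)^{-1}U'y_j$ and $\psi_j=[|P_U^\perp y_j|^2/n]_j$. For it, $\tr\Lambda'\Lambda=O_P(h+p/n)=O_P(h^2)$. Also
\[
x_i'(\Lambda\Lambda'+\Psi)^{-1}x_i\le(x_i-\Lambda u_i)'\Psi^{-1}(x_i-\Lambda u_i)+|u_i|^2 .
\]
So its value of $-2\log\mathcal L$ is at most $\sum_j\Phi_j(|P_U^\perp y_j|^2)+O_P(n\log h)$. With \eqref{penlow} and $\Phi_j'\ge c$, we obtain
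\begin{equation}\label{comp}
\sum_j\big\{\Phi_j(|\hat P^\perp y_j|^2)-\Phi_j(|P_U^\perp y_j|^2)\big\}+c\tr\{(\hat P-RR')YY'\}\le o_P(nh).
\end{equation}

For fixed $P$, $|P^\perp y_j|^2$ is $\chi^2_{n-q}$ with noncentrality $|P^\perp\bar y_j|^2$, so it is stochastically larger than $|P_U^\perp y_j|^2$. Since $\Phi_j(t)-ct$ is nondecreasing, the sum in \eqref{comp} at $P$ has mean at least $c\sum_j|P^\perp\bar y_j|^2\ge cnh\theta(P)^2$.

To control its fluctuation, let $\varsigma_j$ be independent random signs. The contraction principle says that $\E\sup|\sum\varsigma_j\varphi_j(t_j)|\le2C\,\E\sup|\sum\varsigma_jt_j|$ for $C$-Lipschitz $\varphi_j$ vanishing at zero (Ledoux and Talagrand, 1991, Theorem 4.12). After symmetrization, apply it given $Y$ to $\varphi_j(t)=\Phi_j(|y_j|^2-t)-\Phi_j(|y_j|^2)$ and $t_j=y_j'Py_j$. The expected supremum over $P$ of the fluctuation is at most
\[
C\,\E\Big\|\sum_j\varsigma_jy_jy_j'\Big\|\le C(n\sqrt h+\sqrt{np})=o(nh).
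\]
Here the signal term is bounded using $\sum_j|\Lambda_{0j}|^4\le Ch$. The other terms are bounded as in \eqref{gram}, after grouping the columns by sign.

Thus $nh\theta(\hat P)^2+\tr\{(\hat P-RR')YY'\}=o_P(nh)$. Both terms are non-negative, so $\theta(\hat P)=o_P(1)$. By \eqref{gram}, w.h.p.
\begin{equation}\label{gap}
\hat PYY'\hat P\succeq(\bar p+cnh)\hat P .
\end{equation}
Since $0\preceq\hat P-RR'\preceq\hat P$, the second claim follows.
\end{proof}

\subsection{A Gaussian representation}
\begin{lemma}\label{rep}
Let $P(Y)$ be a rank-$q$ projection with $\theta(P(Y))=o_P(1)$ and $P(OY)=OP(Y)O'$ for orthogonal $O$. There is a standard Gaussian $n\times q$ matrix $Z$, independent of $(x_{iS},u_i)_{i\le n}$, such that w.h.p.\ $P(Y)$ projects onto the range of $U+D$, where
\[
D=P_U^\perp ZA,\qquad A=o_P(1),\qquad D'D/n=A'A+O_P(\|A\|^2/\sqrt n).
\]
Moreover, $\|D-ZA\|=o_P(1)$.
\end{lemma}
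\begin{proof}
When $\theta<1$, there is a unique $D$ with $U'D=0$ that gives the stated range. Otherwise put $D=0$. Then $\|D\|=o_P(\sqrt n)$. Given $U$, the law of $D$ is invariant under orthogonal maps that fix $U$. It is therefore the law of a uniform orthonormal $q$-frame in the range of $P_U^\perp$, multiplied by an independent copy of $(D'D)^{1/2}$.

On an enlarged space we may realize the frame as $P_U^\perp Z(Z'P_U^\perp Z)^{-1/2}$, where $Z$ is built from $(U,Y)$ and extra randomness and is standard Gaussian given $U$. The stated independence holds because $Y$ and the $x_{iS}$ are independent given $U$. Take $A=(Z'P_U^\perp Z)^{-1/2}(D'D)^{1/2}$. The remaining claims follow from $Z'P_U^\perp Z/n=I+O_P(n^{-1/2})$ and $\|P_UZ\|=O_P(1)$.
\end{proof}

\subsection{Proof of the proposition for the ALPBIC}\label{alp}
Here $a_n\asymp n^{-1/2}+\tau_n$ and $1/h=o(n^{-1/2})$. By (iii), $\max_j|y_j|^2\le Cn$ w.h.p.

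\emph{Step 1: an approximate eigenvector equation.} Put $\Xi=\sum_{j\notin S}y_jy_j'/\hat\psi_j$. By \eqref{stat}, the fitted posterior of the factors given $Y$ alone has precision $J$ and matrix of means $M$, where
\[
J=I+R'\Xi R/n,\qquad M=\Xi RJ^{-1}/\sqrt n .
\]
Lemma~\ref{cons} and \eqref{gap} give $J\succeq c(h+p/n)I$ w.h.p. Conditioning also on the label and on $x_{iS}$ adds $\hat\Lambda_S'\hat\Psi_S^{-1}\hat\Lambda_S$ to the precision. It adds $\hat\Lambda_S'\hat\Psi_S^{-1}(x_{iS}-\hat\mu_{\tilde g_iS})$ to the product of precision and mean. Averaging over labels gives
\begin{equation}\label{FM}
\|(F-M)J\|=O_P(\sqrt n),\qquad\|I-R'R\|=O_P(\|J^{-1}\|).
\end{equation}
The second bound holds because $I-R'R$ is the average posterior covariance.

The first bound implies $\|\hat P^\perp\Xi\hat P\|=O_P(n)$. The second, with \eqref{stat}, implies that $1/\hat\psi_j$ differs from $\Phi_j'(|\hat P^\perp y_j|^2)$ by $O_P\{n/(nh+p)\}$, uniformly in $j$. Put $\delta_j(P)=\Phi_j'(|P^\perp y_j|^2)-1$. As $\|YY'\|=O_P(nh+p)$, we conclude that
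\begin{equation}\label{eig}
\Big\|\hat P^\perp\Big\{YY'+\sum_j\delta_j(\hat P)y_jy_j'\Big\}\hat P\Big\|=O_P(n).
\end{equation}

\emph{Step 2: the estimated variances can be ignored.} Write $\theta=\theta(P)$ and $\varepsilon=\theta^2+n^{-1/2}$. We claim that, uniformly in $P$ and in unit vectors $a=P^\perp a$ and $b=Pb$,
\begin{equation}\label{unif}
\Big|\sum_j\delta_j(P)(a'y_j)(b'y_j)\Big|\le\{C\theta+o_P(1)\}\,nh\varepsilon .
\end{equation}
Fix $(P,a,b)$. We have $|P^\perp\bar y_j|\le C\theta\sqrt n|\Lambda_{0j}|$ and $|\bar y_j|\le C\sqrt n|\Lambda_{0j}|$. The variable $\delta_j$ is bounded, has mean $O(\varepsilon)$, and is $Cn^{-1/2}$-Lipschitz in $e_j$. By Gaussian concentration, its sub-Gaussian norm is $O(\varepsilon)$, and is $O(n^{-1/2})$ after centring.

For $y\sim\mathcal N(m,I_k)$ and bounded $\varphi$, we have $\E\varphi(|y|^2)y=m\,\E\varphi\{\chi^2_{k+2}(|m|^2)\}$ (Bock, 1975). Apply this to $P^\perp y_j$, which is independent of $Py_j$. The $j$th summand has mean $(a'\bar y_j)(b'\bar y_j)\,O(\varepsilon)$, so the sum has mean $O(\theta nh\varepsilon)$.

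Next expand $y_j=\bar y_j+e_j$ in both factors. Outside an event of probability $e^{-C_1n\log p}$, with $C_1$ any given constant, the centred sums obey the following bounds.
\begin{itemize}
\item The terms $\delta_j(a'\bar y_j)(b'\bar y_j)$ have centred sub-Gaussian norm at most $C\theta\sqrt n|\Lambda_{0j}|$. Hoeffding's inequality gives $C\theta n\sqrt{h\log p}$.
\item The cross terms have sub-exponential norm at most $C\varepsilon\sqrt n|\Lambda_{0j}|$. Bernstein's inequality gives $C\varepsilon(n\sqrt{h\log p}+n^{3/2}\log p)$.
\item The terms $\delta_j(a'e_j)(b'e_j)$ have $k$th absolute moment at most $C^kk!\,\varepsilon^2$ for $k\ge2$. Bernstein's inequality gives $C(\varepsilon\sqrt{np\log p}+n\log p)$.
\end{itemize}
By (v) and $\theta n^{-1/4}\le\varepsilon$, each bound is $o(nh\varepsilon)$. Take a union bound over an $(np)^{-3}$-net of the triples $(P,a,b)$, which has at most $e^{Cn\log p}$ points. The sum is w.h.p.\ $Cnp$-Lipschitz in the triple, and $\varepsilon$ changes by a bounded factor within a cell. This proves \eqref{unif}.

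\emph{Step 3: comparison with principal components.} Let $P_0$ project onto the leading $q$ eigenvectors of $YY'$. The remaining eigenvalues are at most $\bar p+\|W\|$. The $\sin\Theta$ theorem (Davis and Kahan, 1970) bounds $\|P-P_0\|$ by $\|P^\perp YY'P\|$ divided by the gap between these eigenvalues and the spectrum of $YY'$ compressed to the range of $P$. With $P=P_U$ it gives $\theta(P_0)=O_P(h^{-1/2}+\tau_n^{1/2})=O_P(\sqrt{a_n})$. With $P=\hat P$, using \eqref{gap}, \eqref{eig} and \eqref{unif}, it gives $\|\hat P-P_0\|=o_P\{\theta(\hat P)^2+n^{-1/2}\}$. Hence $\theta(\hat P)=O_P(\sqrt{a_n})$, and
\begin{equation}\label{close}
\|\hat P-P_0\|=o_P(a_n).
\end{equation}

Apply Lemma~\ref{rep} to $P_0$. Then $\|D\|=O_P(\sqrt{na_n})$, and $YY'(U+D)=(U+D)L$ for a $q\times q$ matrix $L$. Multiplying by $(U'U)^{-1}U'$ gives $L=\bar pI+nH+o_P(nh)$. Multiplying by $P_U^\perp$ gives $D(L-\bar pI)=P_U^\perp W(U+D)$. Since $P_U^\perp WU=P_U^\perp EE'U+O_P(n\sqrt{nh})$, it follows that
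\[
D=n^{-1}P_U^\perp E(E'U)H^{-1}+o_P(\sqrt{na_n}).
\]
Given $U$, the matrices $P_U^\perp E$ and $E'U$ are independent. Two applications of the law of large numbers show that their product has Gram matrix $n^2p\{I+o_P(1)\}$. Therefore $A'A=T_n+o_P(a_n)$.

\emph{Step 4: conclusion.} By \eqref{FM} and \eqref{close}, both $F$ and $M$ equal $(U+D)Q+o_P(\sqrt n\,a_n)$ for some $Q$. Comparing Gram matrices gives $Q'Q=I+O_P(a_n)$. Hence $M=(U+ZA+\Delta)Q$ with $\|\Delta\|=o_P(\sqrt n\,a_n)$.

Hold the parameters of the irrelevant variables at their estimates. The likelihood is then proportional to the conditional likelihood of the $x_{iS}$ given $Y$. This is a mixture with means $\mu_{gS}+\Lambda_Sm_i$ and covariance $\Psi_S+\Lambda_SJ^{-1}\Lambda_S'$, where $m_i'$ are the rows of $M$. Putting $B=\Lambda_SQ'$ and $V=(QJQ')^{-1}=O_P(1/h)$ gives \eqref{red} and \eqref{redcrit}. \qed

\subsection{Proof of the proposition for the split ALPBIC}
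The analogue of $H$ for each group is $H/3+O_P(\sqrt h)$. Condition on the split. The proof of Lemma~\ref{cons}, with $S$ empty and no penalty, applies to each group, and the fitted scores have the equivariance needed in Lemma~\ref{rep}. So $M_k=(U+D_k)Q_k$, with $D_k=P_U^\perp Z_kA_k$ and $Q_k'Q_k=I+o_P(1)$. The $Z_k$ are independent, because the groups are independent given $U$.

Put $\Sigma=U'U/n=I+O_P(n^{-1/2})$ and $T=A_1'A_1$. Let $\doteq$ denote equality up to $o_P(n^{-1/2})$. Then $D_k'D_l/n\doteq0$ for $k\ne l$, and so
\[
C_{kl}\doteq Q_k'\Sigma Q_l,\qquad C_{12}C_{32}^{-1}C_{31}\doteq Q_1'\Sigma Q_1,\qquad(Q_1Q_1')^{-1}\doteq\Sigma+T .
\]
It follows that
\[
Q_1'^{-1}\{(C_{12}C_{32}^{-1}C_{31})^{-1}-I\}Q_1^{-1}\doteq(\Sigma+T)\Sigma^{-1}(\Sigma+T)-(\Sigma+T)\doteq T+T^2 .
\]
The last matrix is positive semidefinite, so also $V:=Q_1'^{-1}\hat VQ_1^{-1}\doteq T+T^2$. Take $Z=Z_1$, $A=A_1$, $\Delta=D_1-ZA$ and $B=\Lambda_SQ_1'$. \qed

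\section{Proof of the Asymptotic Properties}
We analyse \eqref{redcrit} for both criteria at once, with $\Gamma_n=B_0T_nB_0'$. For the split criterion, $\Gamma_n$, $\sigma_n$ and $b_n$ are thus zero. The parameter $\zeta$ lies w.h.p.\ in a fixed compact set. On that set we use the distance
\[
d(\zeta,\bar\zeta)=\iint|f_\zeta(x\mid u)-f_{\bar\zeta}(x\mid u)|\,\phi(u\mid0,I)\,dx\,du .
\]
The vectors $\omega_i=(x_{iS},u_i,z_i)$ are i.i.d.\ with a fixed law. From now on, $\E$ integrates over $\omega=(x,u,z)$ with all parameters held fixed.

For fixed $A$ and $T=A'A$, the conditional density of $x$ given $u+A'z$ is $f_{\zeta_A}$. Here $\zeta_A$ has the true mixing distribution and
\begin{equation}\label{zetaA}
B_A=B_0(I+T)^{-1},\qquad\Omega_A=\Psi_{0S}+B_A(T+T^2)B_A' .
\end{equation}
In particular, $\zeta_0$ is the true parameter. Put $r_\zeta(\omega)=(f_\zeta/f_{\zeta_A})(x\mid u+A'z)-1$ and $d=d(\zeta,\zeta_A)$. For $\|A\|\le1$ we have $\E r_\zeta=0$ and $\E r_\zeta^2\ge(\E|r_\zeta|)^2\ge cd^2$.

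The density $f_\zeta$ determines $B$ through its mean, and $\Omega$ through the quadratic growth of its cumulant generating function. It then determines the mixing distribution. By compactness, $d(\zeta,\zeta_0)\to0$ implies that all three converge to their true values.

\subsection{An expansion valid for overfitted mixtures}
Let $\|f\|_*$ be the supremum of $e^{-\eta|\omega|^2}|\partial^\beta f(\omega)|$ over $\omega$ and over derivatives of order at most $s+2q+1$. Consider a class of functions on $\mathbb R^k$ whose derivatives up to order $k$ are bounded by $N_j$ on the cubes $I_j$ of a unit grid. It is Donsker if $\sum_j\{N_j^2\Pr(I_j)\}^{1/3}<\infty$ (van der Vaart, 1998, Example 19.9). As $\omega$ has Gaussian tails, we can fix $\eta>0$ so small that $\E e^{2\eta|\omega|^2}<\infty$ and
\begin{equation}\label{donsker}
\sup_{\|f\|_*\le1}\Big|\sum_i\{f(\omega_i)-\E f\}\Big|=O_P(\sqrt n).
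\end{equation}

\begin{lemma}\label{norms}
Let $r=r_\zeta$ and $k=\log(1+r)$. If $\|A\|$ and $d$ are small enough, then
\[
\|r\|_*+\|k\|_*\le Cd,\qquad\|r^2\|_*\le Cd^2,\qquad\|k-r+r^2/2\|_*\le Cd^3 .
\]
\end{lemma}
\begin{proof}
For $y=(x,u)$, write
\[
\Upsilon(y)=\frac{(f_\zeta-f_{\zeta_A})(x\mid u)}{\phi(x\mid B_Au,\Omega_A)}
=e^{y'Ny}\sum_{g\le G}c_ge^{l_g'y}-\sum_{g\le G_0}\bar c_ge^{\bar l_g'y}.
\]
The vectors $l_g,\bar l_g$ are bounded. The $c_g$ and $\bar c_g$ are non-negative, with sums in $[c,C]$. The matrix $N$ tends to zero with $\|A\|+d$.

Fix a complex unit vector $v$ and consider $t\mapsto\Upsilon(tv)$. The operator $\prod_{g\le G_0}(\partial_t-\bar l_g'v)$ annihilates the second sum. It multiplies each term of the first by a polynomial of degree at most $G_0$. The result is annihilated by $\prod_{g\le G}(\partial_t-2tv'Nv-l_g'v)^{G_0+1}$, whose factors commute.

The successive images of $\Upsilon(tv)$ under these first-order factors thus solve a linear system whose matrix has norm at most $C+2\|N\|t$. Let $\mathcal J$ be the largest absolute value at $0$ of a derivative of $\Upsilon$ of order at most $G_0+(G_0+1)\max\mathcal G$. The initial values of the system are $O(\mathcal J)$, so Gronwall's inequality gives
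\begin{equation}\label{gron}
|\Upsilon(y)|\le C\mathcal J\exp(C|y|+\|N\||y|^2),\qquad y\in\mathbb C^{s+q}.
\end{equation}
By Montel's theorem, the entire functions $\Upsilon/\mathcal J$ with $\mathcal J>0$ form a precompact family. Each limit has a derivative of modulus one at $0$, so it cannot vanish on the real unit ball. Hence $\mathcal J\le C\int_{|y|\le1}|\Upsilon|\le Cd$.

Cauchy's estimates now bound the derivatives of $\Upsilon$. The reciprocal of $\sum_g\bar c_ge^{\bar l_g'y}$ and its derivatives are $O(e^{C|y|})$. So for any $\eta'>0$, once $\|A\|+d$ is small, $r$ and the derivatives concerned are at most $Cd\,e^{\eta'|\omega|^2}$ in absolute value. Also $(1+r)^{-1}\le Ce^{\eta'|\omega|^2}$. Take $\eta'$ much smaller than $\eta$, and differentiate the identities
\[
k=r\int_0^1\frac{dt}{1+tr},\qquad k-r+\frac{r^2}2=r^3\int_0^1\frac{t^2\,dt}{1+tr}.\qedhere
\]
\end{proof}

Let $\ell_n(\zeta)=\sum_ik(x_{iS},u_i+\Delta_i,z_i)$. The first term of \eqref{redcrit} is $2\ell_n(\zeta)$ plus a quantity free of $\zeta$. The Hessian of $\log f_\zeta$ in $u$ is uniformly bounded, because the components have bounded means and a common covariance. By Lemma~\ref{norms} and Cauchy--Schwarz, deleting the $\Delta_i$ changes $\ell_n$ by $O_P(\|\Delta\|\sqrt n\,d+\|\Delta\|^2)$. Together with \eqref{red} and \eqref{donsker}, the lemma gives, for any random $\zeta$ with $d=o_P(1)$,
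\begin{equation}\label{expand}
\ell_n(\zeta)=\sum_ir_\zeta(\omega_i)-\frac n2\E r_\zeta^2+o_P(nd^2+na_n^2),\qquad\sum_ir_\zeta(\omega_i)=O_P(\sqrt n\,d).
\end{equation}

\subsection{The basic inequality and the regular model}
Let $\hat\zeta$ be the maximizer, and put $\hat d=d(\hat\zeta,\zeta_A)$. Let $\zeta^\circ$ be the candidate in \eqref{redcrit} with the true $(G,\pi,\mu,\Psi_S)$ and $B=B_A$. By \eqref{red} and \eqref{zetaA}, $d(\zeta^\circ,\zeta_A)=O_P(a_n)$. So $\ell_n(\zeta^\circ)=O_P(na_n^2)$, and also $\pen(\zeta^\circ)=O_P(n\lambda_n)$.

The gradient of $\log f_\zeta$ in $u$ grows at most linearly, and $n^{-1}\sum_i|A'z_i+\Delta_i|^2=o_P(1)$. By the uniform law of large numbers, $n^{-1}\ell_n(\zeta)$ converges uniformly in probability to minus the Kullback--Leibler divergence of $f_\zeta$ from the truth. Comparison with $\zeta^\circ$, \eqref{penlow} and Pinsker's inequality give $\hat d=o_P(1)$.

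Each true mean is therefore approached by a fitted mean. Let $\rho_0$ be the true value of $\tilde\rho$. It follows that w.h.p.\ $\hat G\ge G_0$ and $\tilde\rho\ge\rho_0$, with $\tilde\rho=\rho_0$ exactly on $\mathcal C_n$. Comparing with $\zeta^\circ$ again, now using \eqref{expand}, yields
\begin{equation}\label{basic}
(\tilde\rho-\rho_0)\log n+cn\hat d^2\le O_P(na_n^2)+\pen(\zeta^\circ)-\pen(\hat\zeta)\le O_P(na_n^2)+o_P(\log n).
\end{equation}

Next consider $G=G_0$. The scores at $\zeta_0$ for the free $\pi_g$, all the means, $B$ and an unrestricted symmetric $\Omega$ are linearly independent. To see this, note that the scores for $B$ are the entries of $-\nabla\log f_*(\xi)u'$. They are linearly independent, and orthogonal to all functions of $\xi$. A relation among the other scores has the form $\sum_gp_g\phi_g=0$ with quadratic polynomials $p_g$. The means are distinct, so every $p_g$ vanishes. Its quadratic, linear and constant terms then show in turn that the coefficients for $\Omega$, $\mu_g$ and $\pi_g$ vanish. Consequently $\mathcal I$ is invertible, and $|\zeta-\zeta_A|\le Cd$ near $\zeta_0$.

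Describe a candidate with $G=G_0$ by $t=(\pi-\pi_0,\mu_S-\mu_{0S},\psi_S-\psi_{0S},B-B_A)$, omitting the last proportion. Let $\dot\ell_+$ be the corresponding score at $\zeta_0$. When $t=o_P(1)$, \eqref{red} and \eqref{zetaA} give
\[
\Omega-\Omega_A=\Psi_S-\Psi_{0S}-\Gamma_n+o_P(|t|+a_n).
\]
By the heat equation, $\sigma_n$ is the score for $\Omega$ in the direction $\Gamma_n$. The derivative of $r_\zeta$ in $\zeta$ is continuous in $(\zeta,A)$ near $(\zeta_0,0)$ for the norm $\|\cdot\|_*$. Hence
\begin{equation}\label{lin}
|t|\le Cd+O_P(a_n),\qquad\|r_\zeta-(t'\dot\ell_+-\sigma_n)\|_*=o_P(|t|+a_n).
\end{equation}

\subsection{Proofs of the theorems}
\emph{Part a.} Suppose that $\hat G=G_0$. If $\tilde\rho>\rho_0$, the first term of \eqref{basic} absorbs the $o_P(\log n)$. If $\tilde\rho=\rho_0$, the non-zero fitted means stay away from zero, so the penalties differ by $O_P(n\lambda_n|\hat t|)=o_P(\sqrt n|\hat t|)$. In both cases \eqref{basic} and \eqref{lin} give
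\begin{equation}\label{rate}
\hat d+|\hat t|=O_P(a_n).
\end{equation}
For the ALPBIC, $B_A=B_0+O_P(a_n)$, and the matrix $Q'$ of Section~\ref{alp} is within $O_P(a_n)$ of an orthogonal $Q_*$. This settles $\pi$, the means and the variables in $S$.

For $j\notin S$, Step 4 and \eqref{stat} give, uniformly in $j$,
\[
|\hat\Lambda_j-Q_*\Lambda_{0j}|\le O_P(a_n)+|\hat Pe_j|/\sqrt n .
\]
Let $P_0^{(j)}$ be $P_0$ computed without column $j$. Deleting that column changes $YY'$ by at most $Cn$, so $\|P_0^{(j)}-P_0\|\le C/h$ for all $j$, w.h.p. By independence, $|P_0^{(j)}e_j|^2$ is $\chi^2_q$. With \eqref{close}, we get $\max_j|\hat Pe_j|=O_P(\sqrt{\log p}+\sqrt n\,a_n)$, which proves the bound for the loadings. The bound for $\hat\psi_j=[|y_j|^2/n-|\hat\Lambda_j|^2]_j$ follows, since $|y_j|^2/n=1+|\Lambda_{0j}|^2+O_P(\sqrt{n^{-1}\log p})$ uniformly.

\medskip\noindent
\emph{Part b.} Here $na_n^2=o(\log n)$, so \eqref{basic} forces $\tilde\rho=\rho_0$ w.h.p.

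\medskip\noindent
\emph{Part c.} For $t=O_P(a_n)$, \eqref{donsker}, \eqref{expand} and \eqref{lin} give
\begin{equation}\label{quad}
\ell_n=\sum_i(t'\dot\ell_+-\sigma_n)(\omega_i)-\frac n2\E(t'\dot\ell_+-\sigma_n)^2+o_P(na_n^2).
\end{equation}
Restrict $t$ so that the true zeros are kept. The quadratic in \eqref{quad} then has a maximizer $t^*=O_P(a_n)$, which is feasible w.h.p. On $\mathcal C_n$, the penalties at $\hat t$ and $t^*$ differ by $O_P(n\lambda_na_n)=o_P(na_n^2)$. Strict concavity therefore gives $\hat t-t^*=o_P(a_n)$. The scores for $B$ are orthogonal to $\dot\ell$, so the $\alpha$-part of $t^*$ is $n^{-1}\sum_i\mathcal I^{-1}\dot\ell(\xi_i)+b_n$. This is the stated expansion. With Part~b and $b_n=O(\tau_n)$, it proves sufficiency.

For necessity, choose $j\in S$ with $\Lambda_{0j}\ne0$, and let $\xi_{(j)}$ be that coordinate of $\xi$. Tilting $f_*$ by $\exp(\epsilon\xi_{(j)}^2)$ changes the proportions and divides $\psi_j$ and each $\mu_{gj}$ by $1-2\epsilon\psi_j$. The tilted density thus stays in the oracle's model. Hence $\xi_{(j)}^2-\E\xi_{(j)}^2=l'\dot\ell$ for a fixed vector $l$. Integrating by parts,
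\[
l'\mathcal Ib_n=\tfrac12\int\xi_{(j)}^2\tr(\Gamma_n\nabla^2f_*)\,d\xi=(\Gamma_n)_{jj}\ge c\tau_n .
\]
So $|b_n|\asymp\tau_n$. Suppose that $\Pr(\mathcal C_n)\to1$ and that $\sqrt n\,\tau_n$ stays away from zero along a subsequence. Along a further subsequence, $\sqrt n(\hat\alpha-\alpha_0)$ either diverges or has a normal limit with non-zero mean. The oracle property therefore fails.

\medskip\noindent
\emph{Part d.} Now $a_n\asymp\tau_n$ and $\sqrt n\,\tau_n=o(n\tau_n^2)$. Let $t_n'\dot\ell_+$ be the $L^2$ projection of $\sigma_n$ on the span of $\dot\ell_+$. Then $t_n=O(\tau_n)$, and we put $\varrho=\sigma_n-t_n'\dot\ell_+$. On the event $\hat G=G_0$, \eqref{rate} and \eqref{quad} give
\begin{equation}\label{upper}
\ell_n(\hat\zeta)\le-\tfrac n2\E\varrho^2+o_P(n\tau_n^2).
\end{equation}
The matrices $\Gamma_n/\tau_n$ lie in a compact set whose members have rank at most $q$ and more than $q$ positive diagonal entries. No member is diagonal. The linear independence of the scores therefore gives $\E\varrho^2\ge c\tau_n^2$.

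Write $\Gamma_n=\sum_{k\le q}\mathbf v_k\mathbf v_k'$. Then $\sigma_n=\sum_{g,k}\sigma_{gk}$, where $\sigma_{gk}=\pi_{0g}\mathbf v_k'(\nabla^2\phi_g)\mathbf v_k/(2f_*)$ and $\E\sigma_{gk}^2\le C\tau_n^2$. Since $\E\varrho\sigma_n=\E\varrho^2$, some pair $(g,k)$ has $\E\varrho\sigma_{gk}\ge c\tau_n^2$.

Start from the candidate $t_n$ and split component $g$ into two halves, with means shifted by $\pm\sqrt\epsilon\,\mathbf v_k$. Here $\epsilon>0$ is a small constant. Then set to zero every mean entry smaller than $\epsilon_n\tau_n$ in absolute value, where $\epsilon_n=(\lambda_n/\tau_n^3)^{1/2}\to0$. By \eqref{lin} and Taylor's formula, the resulting candidate has $r_\zeta=-\varrho+\epsilon\sigma_{gk}+o_P(\tau_n)$ in $\|\cdot\|_*$. By \eqref{expand},
\[
\ell_n(\zeta)=-\tfrac n2\E(\varrho-\epsilon\sigma_{gk})^2+o_P(n\tau_n^2)\ge-\tfrac n2\E\varrho^2+cn\tau_n^2\qquad\text{w.h.p.}
\]
Its additional parameters cost $O(\log n)$, and its penalty is $O_P\{n\lambda_n/(\epsilon_n\tau_n)\}$. Both are $o_P(n\tau_n^2)$. In view of \eqref{penlow} and \eqref{upper}, $\Pr(\hat G=G_0)\to0$. As $\hat G\ge G_0$ w.h.p., Theorem~\ref{main} is proved.

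\medskip\noindent
\emph{Theorem~\ref{split}.} The proofs of \eqref{rate}, of Part~b and of the expansion in Part~c used only the proposition and the bounds on the weights. For the split criterion they apply with $a_n=n^{-1/2}$ and $b_n=0$. This is the oracle property. \qed

\begin{thebibliography}{99}\small
\bibitem{am} Anatolyev, S. and Mikusheva, A. (2022). Factor models with many assets: strong factors, weak factors, and the two-pass procedure. \emph{J. Econometrics} 229, 103--126.
\bibitem{bl} Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. \emph{Ann. Statist.} 40, 436--465.
\bibitem{bn} Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{J. Econometrics} 235, 1893--1916.
\bibitem{bm} Bhattacharya, S. and McNicholas, P. D. (2014). An adaptive LASSO-penalized BIC. arXiv:1406.1332.
\bibitem{bo} Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 3, 209--218.
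\bibitem{dk} Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.
\bibitem{gv} Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory} 59, 1115--1128.
\bibitem{juy} Jiang, P., Uematsu, Y. and Yamagata, T. (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.
\bibitem{ke} Keribin, C. (2000). Consistent estimation of the order of mixture models. \emph{Sankhy\=a A} 62, 49--66.
\bibitem{kc} Khalili, A. and Chen, J. (2007). Variable selection in finite mixture of regression models. \emph{J. Amer. Statist. Assoc.} 102, 1025--1038.
\bibitem{kl} Khalili, A., Liu, P., Nguyen, H. and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.
\bibitem{lt} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
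\bibitem{lrw} Liu, C., Rubin, D. B. and Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. \emph{Biometrika} 85, 755--770.
\bibitem{mm} McNicholas, P. D. and Murphy, T. B. (2008). Parsimonious Gaussian mixture models. \emph{Stat. Comput.} 18, 285--296.
\bibitem{ps} Pan, W. and Shen, X. (2007). Penalized model-based clustering with application to variable selection. \emph{J. Mach. Learn. Res.} 8, 1145--1164.
\bibitem{prh} Pham, T., Rinaldo, A. and Ho, N. (2026). Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation. arXiv:2612.08610.
\bibitem{tjf} Tang, S., Jana, S. and Fan, J. (2024). Factor adjusted spectral clustering for mixture models. arXiv:2408.12564.
\bibitem{vv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{ve} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
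\bibitem{zo} Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 1418--1429.
\end{thebibliography}
\end{document}
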